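\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Counting matches on both sides gives a short proof of convergence in unbalanced matching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two groups match repeatedly, the selectivity of each limits the opportunities of the other. \citet{G} modeled this feedback with agents who meet at a uniform rate and adjust their acceptance probabilities toward personal target matching rates. The main theorem of that paper states that, if the two groups have different total targets, there is a unique equilibrium and every trajectory converges to it. Here we give a short proof of this theorem, for the full class of nonlinear adjustment rules considered there. We bound the highest and lowest long-run acceptance probability of each agent, over all trajectories at once. Adding these bounds over each group shows that the two extremes coincide. Existence, uniqueness and global attractiveness follow together, with no fixed-point equation to analyze and no Lyapunov function.
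\end{abstract}

\section{Introduction}

In dating, hiring and other two-sided settings, people who get more matches than they want can turn down more offers, and people who get too few must turn down fewer. Each such adjustment changes the prospects of everyone on the other side. \citet{G} formalized this process as a system of differential equations and showed that it can turn a slight difference in goals into a large difference in behavior. The analysis rests on one theorem: when the target matching rates of the two groups have different sums, all trajectories approach a single equilibrium.

Our proof of this theorem is based on the fact that the two groups always form the same total number of matches. Compare two extreme scenarios. In the first, males are as accepting and females as selective as they can be in the long run. In the second, the roles are reversed. Because agents move toward their targets, every male matches at least as often in the second scenario as in the first, while every female matches at least as often in the first as in the second. The male and female totals agree in each scenario, so nobody's matching rate can differ between the two. Now, if males want more matches in total than females do, some male misses his target and therefore accepts everyone. His matching rate measures directly how accepting the females are. Hence the females behave identically in the two scenarios, and then so do the males.

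The formal argument consists of one lemma about a single agent, followed by this count.

\subsection{Relation to the literature on matching and feedback systems}

The only earlier proof that we know of is the one in \citet[Sections 3.2--3.4]{G}, which acknowledges earlier joint work with Athanasios Kehagias. It passes through nine intermediate statements. Equilibria are first identified with fixed points of a scalar map $F$. The ratio $F(x)/x$ is then differentiated piecewise to show that it is monotone, its flat pieces are examined to obtain uniqueness, and the intermediate value theorem gives existence. Next, inequalities between upper and lower limits show that the aggregate acceptance probability of one group converges. A second limiting argument treats the individual agents.

We keep one idea from that proof. Our Lemma~\ref{lem} is an agent-by-agent form of its inequalities between upper and lower limits, and we prove it in full by the same kind of drift estimate. Two changes make the other steps unnecessary. The count replaces the map $F$ and its analysis. Taking extremes for each agent over \emph{all} trajectories removes the need for separate proofs of existence, of uniqueness, and of individual convergence.

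Both devices have precedents. Upper and lower limits are passed around a feedback loop in the small-gain theorem of \citet{AS}, and forcing coupled upper and lower bounds to coincide is a standard route to global attractiveness in mixed monotone systems \citep{S}. The count is modeled on the one behind the rural hospitals theorem of stable matching theory \citep{MW,R}, particularly as presented by \citet{HM}. There, on passing from one extreme stable allocation to the other, each agent on one side weakly gains partners and each agent on the other side weakly loses partners, so that no agent's number of partners changes. We use none of these results in the proof.

\section{Main results}

\subsection{Model description}

We follow the notation of \citet{G}. There are $M\geq1$ males and $N\geq1$ females, and each male--female pair meets at rate $K>0$. Male $i$ has acceptance probability $a_i(t)\in[0,1]$ and target matching rate $c_i>0$. For female $j$ these are $b_j(t)\in[0,1]$ and $d_j>0$. Write
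\[
A(t)=\sum_i a_i(t),\qquad B(t)=\sum_j b_j(t).
\]
A match requires mutual acceptance, so male $i$ matches at rate $Ka_iB$ and female $j$ at rate $Kb_jA$. They respond to these rates according to
\begin{align}
\frac{da_i}{dt}&=\begin{cases}
g_i(Ka_iB), & a_i<1,\\
\min\{g_i(Ka_iB),0\}, & a_i=1,
\end{cases}\label{eqa}\\
\frac{db_j}{dt}&=\begin{cases}
h_j(Kb_jA), & b_j<1,\\
\min\{h_j(Kb_jA),0\}, & b_j=1.
\end{cases}\label{eqb}
\end{align}

\begin{assumption}[In force throughout]\label{ass}
The functions $g_i,h_j:[0,\infty)\to\mathbb R$ are Lipschitz continuous. For every $x\geq0$, $g_i(x)$ has the same sign (positive, zero or negative) as $c_i-x$, and $h_j(x)$ has the same sign as $d_j-x$.
\end{assumption}

Solutions are understood in the sense of Carath\'eodory: they are locally absolutely continuous maps $[0,\infty)\to[0,1]^{M+N}$ that satisfy \eqref{eqa}--\eqref{eqb} at almost every time. An \emph{equilibrium} is a point of $[0,1]^{M+N}$ at which all right-hand sides vanish. It is \emph{globally attractive} if every solution converges to it.

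\subsection{Analytical results}

The following is Theorem 2.1 of \citet{G}. It is stated there for the linear rules $g_i(x)=r(c_i-x)$ and $h_j(x)=r(d_j-x)$ with $r>0$, and proved there in the generality given here.

\begin{theorem}[Unique, globally attractive equilibrium]\label{thm}
Under Assumption~\ref{ass}, if $\sum_ic_i\neq\sum_jd_j$, then \eqref{eqa}--\eqref{eqb} has exactly one equilibrium $(\hat{\mathbf a},\hat{\mathbf b})$, and every solution converges to it.
\end{theorem}

\subsection{Extension with variable attractiveness}

\citet{G} also assigns attractiveness factors $u_i$ and $v_j$ to the agents, and observes that convergence is unaffected. Our proof covers this variant too.

\begin{proposition}\label{prop}
Let $u_i,v_j\in(0,1]$. Theorem~\ref{thm} remains true, under the same hypotheses, if the matching rates $Ka_iB$ and $Kb_jA$ in \eqref{eqa}--\eqref{eqb} are replaced by $Ku_ia_i\sum_jv_jb_j$ and $Kv_jb_j\sum_iu_ia_i$.
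\end{proposition}

\section{Proofs of mathematical results}

\subsection{Preliminaries}

Like the original proof, ours takes the existence of solutions from the theory of projected dynamical systems. If $f$ is a Lipschitz vector field on a closed convex polyhedron $Q$, then from each point of $Q$ there starts a unique locally absolutely continuous curve $x:[0,\infty)\to Q$ whose velocity, at almost every time, is the projection of $f(x(t))$ onto the tangent cone of $Q$ at $x(t)$ \citep[Theorem 2.5]{NZ}. Our system has this form with $Q=[0,1]^{M+N}$. The projection has no effect at the lower endpoints, because $g_i(0)$ and $h_j(0)$ are positive. This is the only result that we quote.

We also use an elementary fact. Let $y:[t_0,\infty)\to[0,1]$ be locally absolutely continuous, and let $\delta>0$.
\begin{equation}\label{drift}
\begin{gathered}
\text{If $y'(t)\leq-\delta$ for almost every $t$ with $y(t)>s$,}\\
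\text{then $y(t)\leq s$ for all large $t$.}
\end{gathered}
\end{equation}
Indeed, if $y(t)>s$, then $y>s$ on all of $[t_0,t]$, since after a last time with $y\leq s$ the function could only have decreased. Thus $0\leq y(t)\leq1-\delta(t-t_0)$, which bounds $t$.

\subsection{Long-run bounds for a single agent}

Define
\[
a_i^+=\sup\,\limsup_{t\to\infty}a_i(t),\qquad
a_i^-=\inf\,\liminf_{t\to\infty}a_i(t),
\]
where the supremum and the infimum range over \emph{all solutions}, and define $b_j^\pm$ in the same way. Thus $0\leq a_i^-\leq a_i^+\leq1$ and $0\leq b_j^-\leq b_j^+\leq1$. Put $A^\pm=\sum_ia_i^\pm$ and $B^\pm=\sum_jb_j^\pm$. Along every solution,
\[
B^-\leq\liminf_{t\to\infty}B(t)\leq\limsup_{t\to\infty}B(t)\leq B^+,
\]
and likewise for $A$.

\begin{lemma}\label{lem}
For all $i$ and $j$,
\begin{align}
Ka_i^+B^-&\leq c_i, & Ka_i^-B^+&\geq c_i\quad\text{unless }a_i^-=1,\label{male}\\
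Kb_j^+A^-&\leq d_j, & Kb_j^-A^+&\geq d_j\quad\text{unless }b_j^-=1.\label{female}
\end{align}
\end{lemma}

\begin{proof}
By symmetry it is enough to prove \eqref{male}.

Suppose that $Ka_i^+B^->c_i$. Choose $s\in(0,a_i^+)$ and $\gamma$ with $c_i<\gamma<KsB^-$. Along any solution and for large $t$, the condition $a_i(t)>s$ places $Ka_i(t)B(t)$ in the compact interval $[\gamma,KN]$, on which $g_i\leq-\delta$ for some $\delta>0$. At almost all such times $da_i/dt\leq-\delta$, so \eqref{drift} gives $a_i(t)\leq s$ eventually. The solution was arbitrary, hence $a_i^+\leq s$, a contradiction.

Suppose next that $a_i^-<1$ and $Ka_i^-B^+<c_i$. Choose $s\in(a_i^-,1)$ and $\gamma$ with $KsB^+<\gamma<c_i$. Along any solution and for large $t$, the condition $a_i(t)<s$ places $Ka_i(t)B(t)$ in $[0,\gamma]$, on which $g_i\geq\delta$ for some $\delta>0$. Since $s<1$, at almost all such times $da_i/dt\geq\delta$. Applying \eqref{drift} to $1-a_i$ with threshold $1-s$ gives $a_i(t)\geq s$ eventually. Hence $a_i^-\geq s$, again a contradiction.
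\end{proof}

\subsection{Existence, uniqueness and global attractiveness}

\begin{proof}[Proof of Theorem~\ref{thm}]
For all $i$ and $j$ we have
\begin{equation}\label{compare}
a_i^+B^-\leq a_i^-B^+,\qquad b_j^+A^-\leq b_j^-A^+.
\end{equation}
Indeed, if $a_i^-<1$, then \eqref{male} puts $c_i/K$ between the two sides of the first inequality, and if $a_i^-=1$, that inequality reads $B^-\leq B^+$. The second is symmetric. Summed over $i$, the first inequality gives $A^+B^-\leq A^-B^+$. Summed over $j$, the second gives the reverse. Therefore none of the inequalities in \eqref{compare} is strict, and in particular
\begin{equation}\label{equal}
a_i^+B^-=a_i^-B^+\qquad\text{for every }i.
\end{equation}

Exchanging the groups if needed, assume that $\sum_ic_i>\sum_jd_j$. By \eqref{female},
\[
\sum_iKa_i^-B^+=\sum_jKb_j^+A^-\leq\sum_jd_j<\sum_ic_i.
\]
So $Ka_k^-B^+<c_k$ for some male $k$, and \eqref{male} forces $a_k^-=a_k^+=1$. Taking $i=k$ in \eqref{equal} gives $B^-=B^+$, that is, $b_j^-=b_j^+$ for every $j$. The second part of \eqref{female} shows that each $b_j^-$ is positive. We may therefore cancel $B^-=B^+$ in \eqref{equal}, and we obtain $a_i^-=a_i^+$ for every $i$.

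It follows that all solutions converge to the same point $(\hat{\mathbf a},\hat{\mathbf b})$, where $\hat a_i=a_i^\pm$ and $\hat b_j=b_j^\pm$. At this point, Lemma~\ref{lem} says that each agent either matches exactly at the target rate, or matches below it and has acceptance probability $1$. In both cases the corresponding right-hand side of \eqref{eqa}--\eqref{eqb} is zero, so the point is an equilibrium. Finally, any equilibrium is a constant solution, and so equals $(\hat{\mathbf a},\hat{\mathbf b})$.
\end{proof}

\subsection{Variable attractiveness}

\begin{proof}[Proof of Proposition~\ref{prop}]
The variables $u_ia_i$ and $v_jb_j$ satisfy \eqref{eqa}--\eqref{eqb} with the rules $u_ig_i$ and $v_jh_j$, which obey Assumption~\ref{ass}, and with the ceilings $u_i$ and $v_j$ in place of $1$. Repeat the proofs above in these variables, with these ceilings. The exceptions in Lemma~\ref{lem} become $a_i^-=u_i$ and $b_j^-=v_j$. When $a_i^-=u_i$, the first inequality of \eqref{compare} reads $u_iB^-\leq u_iB^+$, and similarly for the second. For $i=k$, equation \eqref{equal} reads $u_kB^-=u_kB^+$, which again gives $B^-=B^+$. Nothing else changes.
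\end{proof}

\section{Discussion}

We have derived the convergence theorem of \citet{G} from two features of the model: agents move toward their targets, and each match is counted once by each group. The differential equations are analyzed only in Lemma~\ref{lem}. The equilibrium never has to be located, because the inequalities of that lemma become the equilibrium conditions once the upper and lower values agree.

The proof also shows what the hypothesis $\sum_ic_i\neq\sum_jd_j$ is for. Multiplying all $a_i$ by a constant and dividing all $b_j$ by the same constant leaves every matching rate unchanged, and \eqref{equal} says that the two extreme scenarios differ at most by such a rescaling. Unequal total targets supply an agent whose acceptance probability tends to $1$ along every solution, and one such agent fixes the scale. With equal totals the scale can remain free. For example, if $M=N=K=1$ and $c_1=d_1=1/2$, every point of the unit square with $a_1b_1=1/2$ is an equilibrium.

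Like the original proof, ours gives no rate of convergence and does not treat the case of equal totals. It also relies on all members of a group facing the same aggregate, $A$ or $B$. Encounter rates that vary arbitrarily from pair to pair would need a further argument.

\end{document}
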